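# A Short Proof of the Strict Local Optimality Criterion for the CEL0 Relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soubies, Blanc-Féraud and Aubert gave three conditions that are together necessary and sufficient for a critical point of the CEL0 functional to be a strict local minimizer. We prove their theorem in full from a single identity, the exact expansion of the functional near the point. The argument is self-contained and never refers to the underlying ℓ₀ problem. Their description of the strict local minimizers for small and large regularization parameters follows as a corollary.**

## I. Introduction

Fix $\mathbf y\in\mathbb R^M$, $\lambda>0$, and a matrix $\mathbf A\in\mathbb R^{M\times N}$ with nonzero columns $\mathbf a_1,\dots,\mathbf a_N$. Sparse approximations of $\mathbf y$ are commonly sought by minimizing

$$F_0(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\lambda\|\mathbf x\|_0. \tag{1}$$

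The CEL0 relaxation [1] substitutes for $F_0$ the continuous functional

$$\tilde F(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2+\sum_{i=1}^N\phi(\|\mathbf a_i\|x_i), \tag{2}$$

where, with $\tau=\sqrt{2\lambda}$,

$$\phi(t)=\begin{cases}\tau|t|-t^2/2, & |t|\le\tau,\\ \lambda, & |t|\ge\tau.\end{cases} \tag{3}$$

This substitution keeps the global minimizers of $F_0$ and can discard some of its other local minimizers [1]. Which strict local minimizers remain was settled in [2, Theorem 3], restated below as Theorem 1.

The communication [2] contains no proofs, and the subject is developed in the journal article [3]. As we recall it (its text was not at hand), the proof in [3] treats the two implications separately. Necessity rests on earlier results: the description of the critical points, a lemma on segments of local minimizers [1, 4], the transfer of strict minimizers from $\tilde F$ to $F_0$ [1, Corollary 4.9], and Nikolova's rank criterion for $F_0$ [5, Theorem 3.2]. Sufficiency comes from a direct estimate of the increment of $\tilde F$.

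A related criterion is known for Bregman relaxations [6], [7, Proposition 3]. It requires strict concavity along each coordinate between zero and the threshold. It therefore excludes CEL0, which is affine there.

In this note, both implications are read off one identity, and none of the results above is needed. The ingredients are familiar. The affine behaviour along coordinates is central to [1, 4]. Exact local expansions are standard for piecewise linear-quadratic functions (see [8, Chapter 13], and [9] for the optimality theory). Using a strict first-order inequality to control the coordinates off the support is the usual sufficiency argument for concave penalties [3, 10]. The simplification is to expand $\tilde F$ *before* assuming any of the three conditions. The first two conditions then each take one substitution, and the third is the equality case of the same formula.

## II. The Strict Local Minimizers of $\tilde F$

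Let $\sigma_{\mathbf x}=\{i:x_i\ne0\}$, and let $\mathbf A_{\sigma_{\mathbf x}}$ collect the corresponding columns (an empty matrix has rank $0$). The function $\phi$ is $C^1$ away from $0$, since both one-sided derivatives vanish at $\pm\tau$. For $i\in\sigma_{\mathbf x}$, the partial derivative $\partial_i\tilde F$ thus exists and is continuous near $\mathbf x$, so every Clarke subgradient at $\mathbf x$ has $i$th entry $\partial_i\tilde F(\mathbf x)$. Hence every critical point, and every local minimizer, satisfies

$$\partial_i\tilde F(\mathbf x)=0\qquad\text{for all } i\in\sigma_{\mathbf x}. \tag{4}$$

We use nothing else about criticality.

**Theorem 1** ([2, Theorem 3])**.** *Let $\mathbf x$ be a critical point of $\tilde F$ or, more generally, any point satisfying (4). Then $\tilde F$ has a strict local minimum at $\mathbf x$ exactly when the following three conditions hold:*

- **(C1)** $\|\mathbf a_i\|\,|x_i|>\sqrt{2\lambda}$ *for all* $i\in\sigma_{\mathbf x}$;
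- **(C2)** $|\langle\mathbf a_i,\mathbf A\mathbf x-\mathbf y\rangle|<\sqrt{2\lambda}\,\|\mathbf a_i\|$ *for all* $i\notin\sigma_{\mathbf x}$;
- **(C3)** $\operatorname{rank}(\mathbf A_{\sigma_{\mathbf x}})=\#\sigma_{\mathbf x}$.

*Proof.* Replacing $(\mathbf a_i,x_i)$ by $(\mathbf a_i/\|\mathbf a_i\|,\|\mathbf a_i\|x_i)$, we may assume that all columns have unit norm. Put $\sigma=\sigma_{\mathbf x}$, $\mathbf g=\mathbf A^T(\mathbf A\mathbf x-\mathbf y)$ and $\Delta(\mathbf h)=\tilde F(\mathbf x+\mathbf h)-\tilde F(\mathbf x)$.

Take $\mathbf h$ so small that each segment $[x_i,x_i+h_i]$ contains no point of $\{0,\pm\tau\}$ other than possibly $x_i$. On that segment $\phi$ is a polynomial, with second derivative $-1$ if $|x_i+h_i|<\tau$ and $0$ otherwise. The linear part of its increment is $\tau|h_i|$ if $i\notin\sigma$. If $i\in\sigma$, it is $\phi'(x_i)h_i$, which equals $-g_ih_i$ by (4). Adding the increment $\langle\mathbf g,\mathbf h\rangle+\frac12\|\mathbf A\mathbf h\|^2$ of the data term gives

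$$\Delta(\mathbf h)=\tfrac12\|\mathbf A\mathbf h\|^2+\sum_{i\notin\sigma}\big(\tau|h_i|+g_ih_i\big)-\tfrac12\sum_{i:\,|x_i+h_i|<\tau}h_i^2. \tag{5}$$

*Suppose that (C1) or (C2) fails at an index $i$.* Let $\mathbf e_i$ be the $i$th basis vector and let $\varepsilon>0$ be small. For the following nonzero steps, $|x_i+h_i|<\tau$ and $\|\mathbf A\mathbf h\|^2=h_i^2$, so the quadratic terms of (5) cancel:

$$\begin{aligned}
\Delta(-\varepsilon x_i\mathbf e_i)&=0 &&\text{if } 0<|x_i|\le\tau,\\
\Delta(-\varepsilon g_i\mathbf e_i)&=\varepsilon|g_i|\,(\tau-|g_i|)\le0 &&\text{if } x_i=0,\ |g_i|\ge\tau.
\end{aligned}$$

Thus $\mathbf x$ is not a strict local minimizer.

*Suppose that (C1) and (C2) hold.* By (C1), the last sum in (5) runs exactly over $i\notin\sigma$, so

$$\Delta(\mathbf h)=\tfrac12\|\mathbf A\mathbf h\|^2+\sum_{i\notin\sigma}\big(\tau|h_i|+g_ih_i-\tfrac12h_i^2\big).$$

The $i$th summand is at least $|h_i|(\tau-|g_i|-\frac12|h_i|)$, which by (C2) is positive for small $h_i\neq0$. Hence $\Delta(\mathbf h)\ge0$ for small $\mathbf h$, with equality exactly when $\mathbf h$ is supported in $\sigma$ and $\mathbf A\mathbf h=\mathbf 0$. These vectors form a linear subspace, so the minimum is strict if and only if that subspace is $\{\mathbf 0\}$. This is (C3). ∎

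*Remark.* The proof imposes no relation between $M$ and $N$, and it does not use Assumption 1 of [2]. The theorem is also trivially true if some $\mathbf a_i$ vanishes. In that case (2) does not depend on $x_i$, so there is no strict minimizer, and (C1) or (C2) fails at $i$.

## III. Dependence of the Strict Local Minimizers on $\lambda$

Write $\mathcal S_0$ and $\tilde{\mathcal S}$ for the sets of strict local minimizers of $F_0$ and $\tilde F$. To compare them, we need Nikolova's description [5] of the former:

$$\mathbf x\in\mathcal S_0\iff \mathbf A_{\sigma_{\mathbf x}}^T(\mathbf A\mathbf x-\mathbf y)=\mathbf 0\ \text{ and (C3) holds}. \tag{6}$$

Here is the short argument. A small step $\mathbf h$ that is not supported in $\sigma_{\mathbf x}$ raises the penalty by at least $\lambda$, and hence raises $F_0$. A small step supported in $\sigma_{\mathbf x}$ changes $F_0$ by $\langle\mathbf A\mathbf x-\mathbf y,\mathbf A\mathbf h\rangle+\frac12\|\mathbf A\mathbf h\|^2$. This is positive for all such $\mathbf h\neq\mathbf 0$ exactly when the right side of (6) holds.

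By (6), $\mathcal S_0$ contains $\mathbf 0$ and does not depend on $\lambda$. It is finite, since each support carries at most one of its points. For $\mathbf x\in\mathcal S_0$, define

$$\lambda^-(\mathbf x)=\max_{i\notin\sigma_{\mathbf x}}\frac{\langle\mathbf a_i,\mathbf A\mathbf x-\mathbf y\rangle^2}{2\|\mathbf a_i\|^2},\qquad \lambda^+(\mathbf x)=\min_{i\in\sigma_{\mathbf x}}\frac{\|\mathbf a_i\|^2x_i^2}{2},$$

with $\max\emptyset=0$ and $\min\emptyset=+\infty$. Analogous bounds for Bregman relaxations appear in [7, Theorem 2]. The two assertions numbered below make up [2, Theorem 4].

**Corollary 2.** *For every $\lambda>0$,*

$$\tilde{\mathcal S}=\{\mathbf x\in\mathcal S_0:\ \lambda^-(\mathbf x)<\lambda<\lambda^+(\mathbf x)\}. \tag{7}$$

*In particular, if $\mathcal X_{\rm LS}$ denotes the set of minimizers of $\|\mathbf A\mathbf x-\mathbf y\|^2$, then*

1) *$\tilde{\mathcal S}=\{\mathbf 0\}$ for all sufficiently large $\lambda$;*
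2) *$\tilde{\mathcal S}=\mathcal S_0\cap\mathcal X_{\rm LS}$ for all sufficiently small $\lambda>0$.*

*Proof.* By Theorem 1, $\mathbf x\in\tilde{\mathcal S}$ if and only if (4) and (C1)–(C3) hold. Under (C1), the penalty is locally constant in the coordinates of $\sigma_{\mathbf x}$, so (4) reads $\mathbf A_{\sigma_{\mathbf x}}^T(\mathbf A\mathbf x-\mathbf y)=\mathbf 0$. By (6), $\tilde{\mathcal S}$ therefore consists of the points of $\mathcal S_0$ satisfying (C1) and (C2), which is (7).

For $\mathbf x\in\mathcal S_0$, the bound $\lambda^-(\mathbf x)$ is finite, and $\lambda^+(\mathbf x)$ is infinite exactly when $\mathbf x=\mathbf 0$. Likewise, $\lambda^+(\mathbf x)$ is positive, and $\lambda^-(\mathbf x)$ vanishes exactly when $\mathbf A^T(\mathbf A\mathbf x-\mathbf y)=\mathbf 0$, that is, when $\mathbf x\in\mathcal X_{\rm LS}$. Since $\mathcal S_0$ is finite, these two observations give 1) and 2), respectively. ∎
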